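# CHORDLESS CYCLES AND EQUIVALENCE OF MARKOV PROPERTIES OVER INFINITE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Positive, finite-valued, locally Markov random fields over a countable, locally finite graph are considered. All such fields with trivial tail are shown to be globally Markov if and only if every vertex lies on only finitely many chordless cycles. More precisely, two variables are conditionally independent in all these fields exactly when the conditioning set contains a finite separator. A single field is constructed which represents this conditional independence structure. The corresponding graphs are also determined when the tail is unrestricted.

MARKOV RANDOM FIELDS, GLOBAL MARKOV PROPERTY, EXTREMAL GIBBS MEASURES, CONDITIONAL INDEPENDENCE, CHORDLESS CYCLES

**1. Introduction.** Matúš (1992) determined the finite graphs over which the local Markov property forces the global one: they are the graphs without two disjoint, mutually nonadjacent edges. For positive distributions his question is void, since the two properties then agree over every finite graph. Over infinite graphs it has content again. A positive locally Markov field is a Gibbs measure, and the main interest lies in the extremal Gibbs measures, that is, in the fields with trivial tail [Georgii (1988), Theorem 7.7].

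Earlier work either restricts the distribution or fixes the graph. The global property holds under Dobrushin's uniqueness condition [Föllmer (1980)], for the plus and minus states of attractive systems [Goldstein (1980)], and under the decorrelation hypotheses of Montague and Rajaratnam (2015). On trees a trivial tail is enough [Zachary (1983); Georgii (1988), Theorem 12.6]. It was conjectured to be enough on lattices as well, and this was disproved by Kessler (1985) and Israel (1986). The question of which graphs behave like trees in this respect does not seem to have been raised.

We answer it for positive, finite-valued fields over countable, locally finite graphs, with no bound or invariance imposed on the interactions. A trivial tail forces the global property precisely when each vertex lies on finitely many chordless cycles. Every other graph carries a counterexample with four states. We obtain this by finding all conditional independences common to the fields in question, with and without the assumption on the tail. The last section gives a probabilistic representation of the tail-trivial structure and shows that four states cannot be replaced by two.

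**2. Graph-theoretic preliminaries.** Throughout, $G=(N,E)$ is a simple undirected graph with countably many vertices, each of finite degree. We keep the notation of Matúš (1992). Juxtaposition denotes union, $\partial I$ is the boundary of $I\subset N$, and $\bar I=I\cup\partial I$. The class $\mathcal R(N)$ consists of the couples $(ij|K)$ with $i\ne j$ and $K\subset N-ij$, where $K$ may now be infinite. A set $K$ *separates* $I$ from $J$ if it meets every finite path from $I$ to $J$. Chordless cycles have length at least four.

Two sets are *remote* if they are disjoint and no edge joins them. A *ray* is a one-way infinite path. Two rays are *equivalent* if, for every finite $F$, they have tails in the same component of $G-F$. König's lemma says that, given infinitely many paths starting at $i$, there is a ray each initial segment of which begins infinitely many of them.

An *exhaustion* is a sequence of finite sets $\Lambda_0,\Lambda_1,\dots$ with union $N$ and $\bar\Lambda_n\subset\Lambda_{n+1}$. The *level* of a vertex is the first $n$ for which it lies in $\Lambda_n$. The levels of adjacent vertices differ by at most one.

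We shall compare three subsets of $\mathcal R(N)$:

$$\begin{aligned}
\mathcal K_g(G)&=\{(ij|K);\ K\text{ separates } i\text{ from } j\},\\
\mathcal K_f(G)&=\{(ij|K);\ \text{a finite subset of }K\text{ separates } i\text{ from } j\},\\
\mathcal K_c(G)&=\{(ij|K)\in\mathcal K_g(G);\ i\text{ or }j\text{ lies in a finite component of } G-K\}.
\end{aligned}$$

A finite set has a finite boundary, so $\mathcal K_g(G)\supset\mathcal K_f(G)\supset\mathcal K_c(G)$.

LEMMA 1. $\mathcal K_g(G)=\mathcal K_c(G)$ if and only if $G$ has no two remote rays.

PROOF. If $R,R'$ are remote rays starting at $i,j$, then $(ij|N-RR')\in\mathcal K_g(G)-\mathcal K_c(G)$. Conversely, for $(ij|K)$ in this difference the components of $i$ and $j$ in $G-K$ are infinite and remote, and each contains a ray. Q.E.D.

LEMMA 2. The following are equivalent:

(a) $\mathcal K_g(G)=\mathcal K_f(G)$;

(b) any two vertices are joined by only finitely many chordless paths;

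(c) every vertex lies on only finitely many chordless cycles;

(d) no two remote rays are equivalent.

PROOF. (a)$\Rightarrow$(b). Suppose infinitely many chordless paths join $i$ to $j$, and let $R=i_0i_1\cdots$ be the ray given by König's lemma. Then $j\notin R$. Also $j\notin\partial R$: if $j$ were adjacent to $i_m$, every path to $j$ beginning with $i_0\cdots i_{m+1}$ would have a chord. Thus $\partial R$ separates $i$ from $j$. A finite $F\subset\partial R$ consists of neighbours of $i_0,\dots,i_m$ for some $m$, and a chordless path beginning with $i_0\cdots i_{m+1}$ avoids $F$. Hence $(ij|\partial R)\in\mathcal K_g(G)-\mathcal K_f(G)$.

(b)$\Rightarrow$(c). Deleting $v$ from a chordless cycle leaves a chordless path between two of the finitely many neighbours of $v$.

(a)$\Rightarrow$(d). If $R,R'$ are remote equivalent rays starting at $i,j$, then $N-RR'$ separates $i$ from $j$ and no finite subset of it does.

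It remains to show that (c) and (d) fail when (a) does. Let $(ij|K)\in\mathcal K_g(G)-\mathcal K_f(G)$. Let $A$ be the component of $i$ in $G-K$, let $B$ be the component of $j$ in $G-\partial A$, and put $S=\partial B\subset\partial A\subset K$. Since $S$ separates $i$ from $j$, it is infinite. The sets $A,B$ are connected and remote, and every vertex of $S$ has neighbours in both.

Fix $s\in S$. For each $s'\in S-\bar s$, a shortest path from $s$ to $s'$ through $A$ and one through $B$ form a chordless cycle meeting $S$ in $ss'$ [as in Dirac (1961)]. So (c) fails.

Next fix an exhaustion. By a diagonal argument there are distinct $s_1,s_2,\dots\in S$ such that, for each $n$, all but finitely many lie in one component $D_n$ of $G-\Lambda_n$. Join $i$ to a neighbour of $s_k$ by a shortest path in $A$, and let $R\subset A$ be a ray given by König's lemma. Being shortest, these paths avoid $\Lambda_n$ after a number of steps depending only on $n$. For large $k$ they lie in $D_n$ from then on, so $R$ has a tail in every $D_n$. The same construction in $B$ gives a ray remote from $R$ and equivalent to it. So (d) fails. Q.E.D.

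**3. Conditional independence.** Let $\xi=(\xi_i)_{i\in N}$ be a system of random variables, each with a finite state space which may depend on $i$. We write $\xi:I\perp J|K$ for the conditional independence of $\xi_I$ and $\xi_J$ given $\xi_K$, and $[\xi]$ for the set of $(ij|K)\in\mathcal R(N)$ with $\xi:i\perp j|K$. The usual rules of conditional independence are used freely. By martingale convergence, $\xi:I\perp J|K$ is preserved under increasing unions in each of $I,J,K$.

We call $\xi$ a *Markov field* over $G$ if every configuration on a finite set has positive probability and the local Markov property $\xi:i\perp N-\bar i\,|\,\partial i$ holds for all $i$. The field is *pure* if its tail $\bigcap_n\sigma(\xi_{N-\Lambda_n})$ is trivial.

The following lemma is the easy half of our results. Its second part is the argument known for trees. Independence across finite separators has been studied, as a semi-global Markov property, by Ganguly and Ramanan (2022).

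LEMMA 3. Every Markov field satisfies $\mathcal K_c(G)\subset[\xi]$, and every pure one satisfies $\mathcal K_f(G)\subset[\xi]$.

PROOF. Let $A$ and $\Delta\supset\bar A$ be finite. If two configurations on $\Delta$ differ only at $v\in A$, the ratio of their probabilities is determined by their restrictions to $\bar v$. Change the vertices of $A$ one at a time. It follows that for two configurations differing only on $A$ the ratio is determined by their restrictions to $\bar A$. Letting $\Delta$ increase to $N$, we obtain

$$\xi:A\perp N-\bar A\,|\,\partial A\qquad\text{for every finite }A.\tag{1}$$

Applied to a finite component of $G-K$, this gives the first claim.

Now let $\xi$ be pure and let a finite $F\subset K$ separate $i$ from $j$. It suffices to prove $\xi:i\perp j|L$ for all finite $L$ with $F\subset L\subset K$. If $\Lambda_n\supset ijL$, the first claim gives $\xi:i\perp j\,|\,L\cup(N-\Lambda_n)$. Writing $p_n$ for probabilities conditional on $\xi_{N-\Lambda_n}$, we thus have

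$$p_n(x_{ijL})\,p_n(x_L)=p_n(x_{iL})\,p_n(x_{jL})$$

almost surely, for every configuration $x$ on $ijL$. By backward martingale convergence and purity, each factor tends to the unconditional probability. Q.E.D.

All our examples come from one construction. Let each $X_v$, $v\in N$, be a finite-dimensional vector space over $\mathbb F_2$. Let $X=\prod_vX_v$, a compact group, and let $X^0$ be its subgroup of finitely supported elements. A *check* is a linear functional on $X$ depending only on the coordinates at the two ends of an edge. An element *passes* the check if the functional vanishes on it; we write checks as equations. Given a set $\Phi$ of checks, let $\mathcal C$ consist of the elements of $X^0$ passing all of them, and let $H$ be the closure of $\mathcal C$ in $X$.

LEMMA 4. For every $\delta>0$ there is a pure Markov field $\xi$ with state spaces $X_v$ such that $\mathsf P(\xi\in H)\ge1-\delta$ and the law of $\xi$ is invariant under translations by $H$. Moreover, if $g\in X$ passes all the checks and $\theta$ is a fair bit independent of $\xi$, then $\xi+\theta g$ is a Markov field.

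PROOF. The set $\Phi_v$ of checks depending on the coordinate $v$ is finite. Choose numbers $\varepsilon_\varphi>0$ with $\prod_{\varphi\in\Phi}(1+\varepsilon_\varphi)\le1+\delta$. An element $x\in X^0+H$ fails finitely many checks; let $\pi(x)$ be the product of their $\varepsilon_\varphi$. Let $Y\ni0$ be a set of representatives of $X^0/\mathcal C$. Distinct elements of $Y$ fail distinct sets of checks, so

$$1\le Z=\sum_{y\in Y}\pi(y)\le1+\delta .$$

Let $\lambda$ be the Haar probability on $H$ and $\lambda_y$ its translate by $y$. Give $\xi$ the law

$$\mu=Z^{-1}\sum_{y\in Y}\pi(y)\lambda_y .$$

It is $H$-invariant, and $\mu(H)\ge 1/Z\ge1-\delta$.

The measure $\sum_{y\in Y}\lambda_y$ is invariant under $X^0$, which permutes its terms, and $\mu$ has density $\pi/Z$ with respect to it. Comparing configurations which differ only at $v$, we obtain

$$\mathsf P(\xi_v=x_v\mid\xi_{N-v}=x_{N-v})\ \propto\prod_{\varphi\in\Phi_v,\ \varphi(x)\neq0}\varepsilon_\varphi .\tag{2}$$

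The right side is positive and depends only on $x_{\bar v}$, so $\xi$ is a Markov field. If $g$ passes all the checks, (2) also holds for $\xi+g$, and hence for the mixture $\xi+\theta g$.

Finally, a tail event $B\subset X$ is invariant under $X^0$, whence $\mu(B)=\lambda(B)$. The set $B\cap H$ is invariant under the dense subgroup $\mathcal C$ of $H$, so its Haar measure is $0$ or $1$. Q.E.D.

LEMMA 5. Let $\xi$ be the field of Lemma 4. Let $\alpha,\beta$ be linear functionals on $X_i,X_j$ with $\alpha(x_i)=\beta(x_j)$ for all $x\in\mathcal C$, and put $\chi=(-1)^{\alpha(\xi_i)}$, $\psi=(-1)^{\beta(\xi_j)}$. If some $g\in H$ has $g_K=0$ and $\alpha(g_i)=1$, then $\operatorname{cov}(\chi,\psi\mid\xi_K)>0$ with probability at least $1-2\delta$.

PROOF. The identity $\alpha(x_i)=\beta(x_j)$ extends to $H$, so $\mathsf E\chi\psi\ge1-2\delta$. Translation by $g$ preserves the law of $\xi$, fixes $\xi_K$, and changes the signs of $\chi$ and $\psi$. Their conditional means therefore vanish. The conditional covariance equals $\mathsf E(\chi\psi\mid\xi_K)$, which is at most $1$ and has mean at least $1-2\delta$. Q.E.D.

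**4. The Markov properties.** We now show that neither inclusion of Lemma 3 can be improved.

DEFINITION. A Markov field $\xi$ over $G$ is *globally Markov* if $\xi:I\perp J|K$ for all disjoint $I,J,K\subset N$, finite or infinite, such that $K$ separates $I$ from $J$.

This is equivalent to $\mathcal K_g(G)\subset[\xi]$. Indeed, it suffices to consider finite $I$ and $J$. For these, by Lemma 3 of Matúš (1992), $\xi:I\perp J|K$ follows from the statements $\xi:i\perp j|L$ with $i\in I$, $j\in J$ and $K\subset L\subset IJK-ij$. His induction on $|I|+|J|$ does not require $K$ to be finite.

PROPOSITION 1. A couple $(ij|K)$ belongs to $[\xi]$ for every Markov field $\xi$ over $G$ if and only if it belongs to $\mathcal K_c(G)$. Every other couple is violated by a binary field.

PROOF. One direction is in Lemma 3. Let $(ij|K)\notin\mathcal K_c(G)$, and let $U$ be the union of the components of $i$ and $j$ in $G-K$. These components coincide or are both infinite. Take $X_v=\mathbb F_2$ and the checks $x_u=x_v$ for the edges $uv$ within $U$. In either case $x_i=x_j$ on $\mathcal C$.

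The indicator $g$ of $U$ passes the checks, so $\xi'=\xi+\theta g$ is a Markov field, where $\xi$ comes from Lemma 4 with $\delta=1/4$. Its law is invariant under translation by $g$, so $\xi'_i$ is a fair bit independent of $\xi'_K$. If $\xi':i\perp j|K$ held, we would have $\mathsf P(\xi'_i=\xi'_j)=1/2$. But this probability is at least $3/4$. Q.E.D.

In the next proof the conditioning set sees the increments of a hidden bit, but not the bit itself. This device is modelled on the lattice counterexamples cited above and on the examples of von Weizsäcker (1983) concerning intersections of $\sigma$-fields. The new point is that it can be run along a tree of finite connected pieces of any graph, for any $K$ containing no finite separator.

PROPOSITION 2. A couple $(ij|K)$ belongs to $[\xi]$ for every pure Markov field $\xi$ over $G$ if and only if it belongs to $\mathcal K_f(G)$. Every other couple is violated by a pure field with four states at each vertex.

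PROOF. One direction is again in Lemma 3. Let $(ij|K)\notin\mathcal K_f(G)$. Then $i$ and $j$ lie in one component of $G$. The other components can carry independent variables, so we may assume that $G$ is connected.

We partition $N$ into finite connected *parts*. The root part $\Lambda_0$ is any finite connected set containing $ij$. Given $\Lambda_n$, choose in each of the finitely many components $D$ of $G-\Lambda_n$ a finite connected set containing $D\cap\partial\Lambda_n$. These sets are the parts of level $n+1$, and $\Lambda_{n+1}$ is their union with $\Lambda_n$. This defines an exhaustion.

For $n\ge1$, the component $D$ lies in one component of $G-\Lambda_{n-1}$, and $\partial D$ lies in the part chosen there. We call that part the *parent* of the part chosen in $D$. The parent of a part of level one is the root. Thus every edge lies within a part or joins a part to its parent.

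Take $X_v=\mathbb F_2^2$, write $x_v=(h_v,r_v)$, and impose the following checks on the edges $uv$:

$$\begin{aligned}
r_u&=r_v &&\text{if $u,v$ lie in the same part},\\
h_u&=h_v &&\text{if $u,v\notin K$ lie in the same part},\\
h_u&=h_v+r_v &&\text{if $u,v\notin K$ and $u$ lies in the parent of the part of $v$}.
\end{aligned}$$

We claim that $h_i=h_j$ for every $x\in\mathcal C$. Let $x$ be supported in $\Lambda_n$. The coordinate $r$ is constant on each part. Let $M_v$ be the sum of these constants over the part of $v$ and all its ancestors, and put $f(v)=h_v+M_v$. By the checks, $f$ takes equal values at the ends of every edge of $G-K$. It also does so on every edge of $G-\Lambda_n$, since $h$ and $r$ vanish outside $\Lambda_n$.

By assumption some path from $i$ to $j$ avoids the finite set $K\cap\Lambda_{n+1}$. Each edge of this path either lies in $\Lambda_{n+1}$, and hence in $G-K$, or lies in $G-\Lambda_n$. So $f(i)=f(j)$. Since $M_i=M_j$, the claim follows.

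Define $g^n\in X^0$ by letting $h$ be the indicator of $\Lambda_n-K$ and $r$ the indicator of $\Lambda_{n+1}-\Lambda_n$. It passes all the checks. The limit $g=\lim g^n\in H$ has $h$ equal to the indicator of $N-K$, and $r=0$. Thus $g$ vanishes on $K$ and has $h_i=1$. Lemma 5, with $\delta=1/4$ and with $\alpha,\beta$ the coordinate $h$, shows that $(ij|K)\notin[\xi]$. Q.E.D.

Combining the propositions with Lemmas 1 and 2 gives the classification.

COROLLARY. Let $G$ be countable and locally finite.

(i) All Markov fields over $G$ are globally Markov if and only if $G$ has no two remote rays.

(ii) All pure Markov fields over $G$ are globally Markov if and only if every vertex lies on only finitely many chordless cycles; equivalently, if and only if $G$ has no two remote equivalent rays.

The two remote edges excluded by Matúš are thus replaced by two remote rays under positivity, and by two remote rays in the same end when the tail is also trivial. The condition in (ii) holds for trees, for chordal graphs, and for the ladder $\mathbb Z\times\{1,2\}$. It fails for the strip $\mathbb Z\times\{1,2,3\}$, and for the ladder once its rungs are subdivided.

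**5. Remarks.** Following Matúš, a system $\xi$ is a *p-representation* of $\mathcal K\subset\mathcal R(N)$ if $[\xi]=\mathcal K$. For a finite graph he obtains one by composing independent systems which between them violate all the unwanted couples. The same cannot be done with the fields of Proposition 2, because there may be uncountably many such couples while each vertex can carry only finitely many bits. We use instead one bit for each way a path can run through a finite set.

PROPOSITION 3. For every countable, locally finite $G$, the structure $\mathcal K_f(G)$ has a p-representation which is a pure Markov field over $G$. [Its state spaces are finite, but no uniform bound on their sizes is claimed.]

PROOF. Fix an exhaustion, and let $G^n$ be the subgraph on the vertices of level at least $n$. A *link* is a pair $c=uv$ of distinct vertices of the same level $n$. It is *open* for $K$ if $u,v\notin K$ and no finite subset of $K$ separates $u$ from $v$ in $G^n$. The *$m$-trace* of a path is the subsequence of its vertices lying in $\Lambda_m$.

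*Step 1: one link.* Fix $c=uv$ of level $n$, and $\delta_c>0$. Let $T_m$ be the finite set of $m$-traces of the paths from $u$ to $v$ in $G^n$. For a vertex $w$ of level $m\ge n$ put $X_w=\mathbb F_2^{T_{m+1}}$. For $\rho\in T_m$, let $\hat x_w(\rho)$ be the sum of $x_w(\tau)$ over the $\tau\in T_{m+1}$ whose $m$-trace is $\rho$.

Whenever $w$ has level $m$ and $z$ is next to $w$, on either side, in some $\tau\in T_{m+1}$, the vertices $w,z$ are adjacent. In this situation impose the check

$$x_w(\tau)=x_z(\tau)\ \text{ if $z$ has level }m,\qquad x_w(\tau)=\hat x_z(\tau)\ \text{ if $z$ has level }m+1 .$$

Let $x\in\mathcal C$. We claim that $x_w(\tau)=x_{w'}(\tau)$ whenever $w,w'$ are terms of level $m$ in $\tau\in T_{m+1}$ with no term of lower level between them. This is trivial for large $m$, and we use downward induction. We may assume that no term of level $m$ lies between $w$ and $w'$. If they are next to each other, a check applies. Otherwise $\tau$ contains a segment $w,z,\dots,z',w'$ whose inner terms have level $m+1$. By induction, $x_z(\tau')=x_{z'}(\tau')$ for every $\tau'\in T_{m+2}$ with $(m+1)$-trace $\tau$. Summing over these $\tau'$ gives

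$$x_w(\tau)=\hat x_z(\tau)=\hat x_{z'}(\tau)=x_{w'}(\tau),$$

which proves the claim. In particular $x_u=x_v$ on $\mathcal C$. Let $\alpha=\beta$ be the sum of all coordinates.

For a path $P$ from $u$ to $v$ in $G^n$, define $g^P$ as follows. For $w$ of level $m$, put $g^P_w(\tau)=1$ if $w\in P$ and $\tau$ is the $(m+1)$-trace of $P$, and put $g^P_w(\tau)=0$ otherwise. Both sides of a check belonging to $\tau$ equal $1$ exactly when $\tau$ is the relevant trace of $P$. So $g^P\in\mathcal C$, and $\alpha(g^P_u)=1$. If $c$ is open for $K$, choose paths $P_k$ avoiding $K\cap\Lambda_k$. Any limit point $g\in H$ of the $g^{P_k}$ has $g_K=0$ and $\alpha(g_u)=1$.

Let $\xi^c$ be the field over $G^n$ given by Lemma 4 with $\delta=\delta_c$, extended by constants to the lower levels. Let $\chi_c,\psi_c$ be the signs of Lemma 5, and put $\gamma_c=\operatorname{cov}(\chi_c,\psi_c\mid\xi^c_K)$. For every $K$ we have

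$$\mathsf P(\gamma_c>0)\ge1-2\delta_c\ \text{ if $c$ is open},\qquad\gamma_c=0\ \text{ a.s. otherwise}.\tag{3}$$

The second statement is trivial if $K$ meets $uv$, and follows from Lemma 3 for $G^n$ if it does not.

*Step 2: composition.* Choose the $\delta_c$ with $\sum_c2\delta_c<1$. Let the fields $\xi^c$ and fair signs $\sigma_w$, $w\in N$, be mutually independent, and put $\eta_w=(\sigma_w,(\xi^c_w)_c)$. Only finitely many components of $\eta_w$ are nonconstant, so under this law $\mathsf Q$ the system $\eta$ is a Markov field. It is pure. Indeed, if $f$ is a finite product of local functions of the separate components, then $\mathsf E(f\mid\eta_{N-\Lambda_n})$ factorizes and tends to $\mathsf Ef$, and such products span all local functions.

Choose positive summable numbers $J_{uv}$ for the edges and $J_c$ for the links. Let $\mathsf P$ have $\mathsf Q$-density proportional to

$$\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_{c=uv}J_c(\sigma_u\chi_c+\sigma_v\psi_c)\Big).$$

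The density is bounded away from $0$ and $\infty$, and each term involves one edge or one vertex. So $\eta$ is a pure Markov field under $\mathsf P$ too, and $\mathcal K_f(G)\subset[\eta]$.

*Step 3: dependence.* Let $(ij|K)\notin\mathcal K_f(G)$ and $ij\subset\Lambda_n$. Choose paths $P_k$, $k\ge n$, from $i$ to $j$ avoiding $K\cap\Lambda_k$. Infinitely many of them have the same $n$-trace, and this trace avoids $K$. Two consecutive terms of it are either adjacent or joined outside $\Lambda_n$ by each of these paths. In the latter case they form an open link. Hence $i$ and $j$ are joined by a finite chain of edges of $G-K$ and open links.

Condition on $\eta_K$ and integrate out the $\xi^c$. The link $c=uv$ contributes the factor $f_c(\sigma_u,\sigma_v)$, where

$$f_c(s,t)=\mathsf E_{\mathsf Q}\big(e^{J_c(s\chi_c+t\psi_c)}\,\big|\,\xi^c_K\big).$$

We have $|\log f_c|\le2J_c$, and direct expansion gives

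$$f_c(1,1)f_c(-1,-1)-f_c(1,-1)f_c(-1,1)=\gamma_c\sinh^2 2J_c .$$

The coefficient of $st$ in $\log f_c$ therefore has the sign of $\gamma_c$. Thus, given $\eta_K$, the signs $\sigma_{N-K}$ form an Ising model with absolutely summable couplings and external fields. By (3) there is an event of positive probability, determined by $\eta_K$, on which all its couplings are nonnegative and those along the chain are positive.

On this event $\operatorname{cov}(\sigma_i,\sigma_j\mid\eta_K)>0$, by the method of duplicate variables [Lebowitz (1974)], which we recall. Take two independent copies $\sigma,\sigma'$ of the Ising model, and let $W$ be the set where they differ. The covariance equals $2\,\mathsf E(1_{\{ij\subset W\}}\sigma_i\sigma_j)$. Given $W$ and the signs outside $W$, the system $\sigma_W$ is an Ising model with doubled couplings and no external field. Expand its density, which is proportional to a product of factors $1+t_{uv}\sigma_u\sigma_v$ with summable $t_{uv}\ge0$. This shows that the mean of $\sigma_i\sigma_j$ is nonnegative, and positive when $W$ contains the chain. The latter has positive probability. Hence $(ij|K)\notin[\eta]$. Q.E.D.

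Binary variables suffice in the counterexamples of Matúš and in Proposition 1. They do not suffice in part (ii) of the Corollary. Let $\Theta$ consist of two rays $a_0a_1\cdots$ and $b_0b_1\cdots$ and of vertices $s_n$ adjacent to $a_n$ and $b_n$. Then $s_0$ lies on infinitely many chordless cycles.

PROPOSITION 4. Every binary pure Markov field over $\Theta$ is globally Markov.

PROOF. By Lemma 3 we need only consider $(ij|K)\in\mathcal K_g(\Theta)-\mathcal K_f(\Theta)$. The components $A\ni i$ and $B\ni j$ of $\Theta-K$ are infinite and remote, and both meet $\{a_n,b_n\}$ for all large $n$. By symmetry we may assume that $a_n\in A$, $b_n\in B$ and $s_n\in K$ for all large $n$, and we consider only such $n$.

Let $A_n$ be the set of vertices of $A$ with index below $n$. Then $A_{n+1}=A_n\cup\{a_n\}$ and $\partial A_n\subset K\cup\{a_n\}$. By (1),

$$\mathsf P(\xi_i=1\mid\xi_{N-A_n})=p_n(\xi_{a_n}),$$

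where $p_n(0)$ and $p_n(1)$ are functions of $\xi_K$. Moreover $p_{n+1}(y)=\sum_zq_n(z|y)p_n(z)$, where $q_n(\cdot|y)$ is the law of $\xi_{a_n}$ given $\xi_{N-A_{n+1}}$ with $\xi_{a_{n+1}}=y$.

Since $a_{n+1}\notin\partial A_n$, the odds ratio of $q_n$ is that of $\xi_{a_n}$ and $\xi_{a_{n+1}}$ given all other variables. It is nonrandom, because these two vertices have no common neighbour. Renaming the values along the ray, we can therefore arrange that $q_n(1|1)\ge q_n(1|0)$ for all $n$ considered. The sequences $p_n(0)$ and $p_n(1)$ are then monotone, with limits $p(0)$ and $p(1)$ which are functions of $\xi_K$.

The backward martingale $p_n(\xi_{a_n})$ converges almost surely. Hence $\xi_{a_n}$ is eventually constant on the event $p(0)\ne p(1)$. If this event has positive probability, purity makes $\xi_{a_n}$ converge almost surely to a nonrandom value. In either case the limit of the martingale is a function of $\xi_K$. Since $jK\subset N-A_n$ for all $n$, this function equals $\mathsf P(\xi_i=1\mid\xi_{jK})$. Thus $\xi:i\perp j|K$. Q.E.D.

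We do not know whether three states suffice in part (ii) of the Corollary. The interactions in Lemma 4 are in general unbounded, and the classification for uniformly bounded interactions is also left open.
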